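# Stability margins of output feedback stochastic predictive control with hard control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output feedback stochastic predictive control keeps a Lyapunov stable linear Gaussian system mean-square bounded under any positive control bound, provided that the model is exact. We ask whether this guarantee extends to the Lyapunov stable plants near the model. For the controller of Mishra, Chatterjee and Quevedo it does not. On a three-state model with identity weights and control bound at most 0.1, arbitrarily small sensor cross-talk makes the closed loop diverge, for all admissible horizons and drift parameters.

Imposing the drift constraints for all values of the innovations preserves the quadratic program. If the unit-circle eigenvalues are simple and the drift is a fixed fraction of the control bound, it gives a stability margin independent of that bound. If one of these eigenvalues is repeated, then every policy obeying these constraints in real Jordan coordinates diverges on plants arbitrarily close to the model. When all states are measured, so does every bounded semialgebraic feedback of the estimate with constant negative drift. Over all causal policies, the best worst-case mean-square bound on a small fixed neighbourhood of the model has order $u_{\max}^{-2}$ as $u_{\max}\to0$ in the simple case, and order at least $u_{\max}^{-6}$ in the repeated case.

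*Keywords:* Stochastic predictive control, Kalman filter, constrained control, robustness.

## 1. Introduction

Stochastic predictive control (SPC) chooses its actions by repeatedly minimizing an expected cost, computed from a model of the plant. When the noise is Gaussian and the controls are bounded, the state leaves every compact set, so stability depends on the behaviour of the controller at arbitrarily large states. A small error in the system matrices has a large effect at such states.

Bounded controls that keep a Lyapunov stable system mean-square bounded were constructed in [3] for large control authority, and in [4] for any positive authority. Under output feedback, the predictive controller of [2] combines a Kalman filter, saturated innovation feedback and a drift constraint. It needs the authority to exceed a threshold. Mishra, Chatterjee and Quevedo [1] removed the threshold with component-wise constraints on the *expected* drift, and obtained a quadratic program (QP). Related constraints are used for networked systems in [5], [6]. All these results assume that the system matrices are known exactly.

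This article determines how far that assumption can be relaxed. Bounded controls cannot stabilize an exponentially unstable plant under Gaussian noise [4], so we only consider the *Lyapunov stable* plants near the model. Each of them would be stabilized by the controller of [1] if it were known. We obtain three results.

- The controller of [1] can diverge under an arbitrarily small error in the output matrix alone (Theorem 1). In our example it has no stability margin at small authority and a positive margin at large authority (Corollary 1). A threshold on the authority therefore returns as soon as the model is inexact.
- If the unit-circle eigenvalues are simple, a tightened QP has a margin at every positive authority (Theorem 2).
- Simplicity is necessary for this. With a repeated eigenvalue, no policy satisfying the tightened constraints has a margin, nor does a large class of other drift-based designs. Moreover, no causal policy attains the bound of Theorem 2 (Theorem 3).

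The closest negative results that we know are Doyle's linear quadratic Gaussian regulators, whose margins are positive but can be arbitrarily small [7], and the nonrobust predictive controllers for constrained nonlinear plants in [8]. Positive results concern additive disturbances in saturated neutrally stable loops [9], deterministic predictive control under plant-model mismatch [10], and predictive controllers that learn the plant [11]. We have found no earlier characterization of when mean-square boundedness under drift constraints survives model error.

Several ideas are borrowed. Enforcing a drift constraint for all innovations comes from [2]. Model error is a classical cause of bias in Kalman filters [12]. The perturbations in Theorem 3 are related to the sensitivity of ill-conditioned plants to input errors [13].

We describe the plant and the model in §2, the policies in §3, and the stability constraints in §4. The main results are in §5, followed by a worked example in §6 and closing remarks in §7. All proofs are in the Appendix.

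We write $\|\cdot\|$ for the Euclidean and spectral norms, $\xi^{(j)}$ for a component of a vector, and $G^{(j,:)}$ for a row of a matrix. The vector $s_{t:k}$ stacks $s_t,\dots,s_{t+k-1}$. The largest singular value and the pseudo-inverse of $G$ are $\sigma_1(G)$ and $G^+$. A matrix is Lyapunov stable if its powers are bounded.

## 2. Dynamics and objective function

The *plant* is
$$x_{t+1}=\tilde Ax_t+\tilde Bu_t+w_t,\qquad y_t=\tilde Cx_t+\varsigma_t, \tag{1}$$
with $x_t\in\mathbb R^d$, $y_t\in\mathbb R^q$, and
$$u_t\in\mathbb U:=\{v\in\mathbb R^m:\|v\|_\infty\le U\},\qquad U:=u_{\max}>0. \tag{2}$$
The controller is designed for a *model* $(A,B,C)$ of the same dimensions. We assume the following.

- **(A1)** $(A,B)$ is stabilizable and $(A,C)$ is observable.
- **(A2)** $A=\operatorname{diag}(A_o,A_s)$, where $A_s$ is Schur stable and $A_o$ is orthogonal of size $d_o\ge1$. The matrix $A_o$ is in real Jordan form: its diagonal blocks are $\pm1$ and plane rotations through angles in $]0,\pi[$.
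- **(A3)** The vectors $x_0,w_t,\varsigma_t$ are independent, centred and Gaussian, with covariances $\Sigma_{x_0}$, $\Sigma_w\succ0$ and $\Sigma_\varsigma\succ0$. The matrix $\Sigma_{x_0}$ is the stationary prediction covariance of the model's Kalman filter.

Every Lyapunov stable matrix that is not Schur stable has the form (A2) in suitable coordinates. We write $\xi^o$ and $B_o$ for the first $d_o$ rows of $\xi$ and $B$. The choice of $\Sigma_{x_0}$ makes the filter gain constant.

Define
$$\mathcal N_\varepsilon:=\bigl\{(\tilde A,\tilde B,\tilde C):\ \tilde A\text{ is Lyapunov stable},\ \ \|\tilde A-A\|,\|\tilde B-B\|,\|\tilde C-C\|\le\varepsilon\bigr\}.$$
For small $\varepsilon$, all these plants are stabilizable and observable.

Given a horizon $N$ and positive semidefinite weights, the objective is
$$V_t:=\mathbb E^{\rm model}\Bigl[\sum_{k=0}^{N}\|x_{t+k}\|_{Q_k}^2+\sum_{k=0}^{N-1}\|u_{t+k}\|_{R_k}^2\Bigm|y_0,\dots,y_t\Bigr]. \tag{3}$$
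The superscript means that the expectation is computed as though the plant were the model. Unless stated otherwise, other expectations refer to (1).

## 3. Output feedback policies

### 3.1. Estimator

Let $K=\Sigma_{x_0}C^\top(C\Sigma_{x_0}C^\top+\Sigma_\varsigma)^{-1}$. The filter is
$$\hat x_0=Ky_0,\qquad \hat x_{t+1}=(I-KC)(A\hat x_t+Bu_t)+Ky_{t+1}, \tag{4}$$
and $\Phi:=(I-KC)A$ is Schur stable. Following [1], [2], we call $\nu_t:=y_t-C\hat x_t$ the innovation. When the plant equals the model, the innovations are independent, identically distributed, centred, nondegenerate Gaussian vectors.

### 3.2. Control policy class

Let $\kappa\le N$ be the reachability index of $(A_o,B_o)$. At each *recalculation instant* $t=0,\kappa,2\kappa,\dots$, the controller optimizes over
$$u_{t+j}=\bar u_j+\sum_{i=1}^{j}\theta_{j,i}\,\psi(\nu_{t+i}),\qquad j=0,\dots,N-1, \tag{5}$$
and applies the first $\kappa$ controls. Here $\psi(\xi)=\tanh(\xi/2)$ acts component-wise; it is the sigmoid used in [1]. With $\bar u$ and $\Theta$ denoting the stacked offsets and gains, (2) is enforced by
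$$|\bar u^{(i)}|+\|\Theta^{(i,:)}\|_1\le U,\qquad i=1,\dots,Nm. \tag{6}$$

In [1] the offset is written as $\eta_j+\theta_{j,0}\psi(\nu_t)$. Since $\nu_t$ is known, absorbing the second term into the first preserves feasibility, cost and controls. The two parametrizations therefore give the same optimal controls.

By [1, Theorem 1], up to a term independent of the decision variables,
$$V_t=J_1(\bar u;\hat x_t)+J_2(\Theta),\qquad J_2(\Theta)=\operatorname{tr}(\alpha\Theta\Sigma_\psi\Theta^\top)+\operatorname{tr}(H\Theta). \tag{7}$$
Here $J_1$ is convex quadratic in $\bar u$, and $\Sigma_\psi\succ0$ is the model covariance of the saturated innovations. The matrices $H$ and $\alpha\succeq\operatorname{diag}(R_0,\dots,R_{N-1})$ do not depend on $\hat x_t$ or $U$.

Some of our results allow far more general controls. Let $\mathfrak F_t$ be the $\sigma$-algebra generated by $x_0$, $w_0,\dots,w_{t-1}$ and $\varsigma_0,\dots,\varsigma_t$. A *causal policy* is any $(\mathfrak F_t)$-adapted sequence with values in $\mathbb U$. It may use the true state and the true plant.

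## 4. Stability

**Definition 1.** The closed loop is *mean-square bounded* if $\sup_t\mathbb E\|x_t\|^2<\infty$. A controller has a *positive margin* if, for some $\varepsilon>0$, this holds for every plant in $\mathcal N_\varepsilon$. The closed loop *diverges* if $\|x_{\kappa j}\|+\|\hat x_{\kappa j}\|\to\infty$ almost surely and the event
$$\mathcal E:=\Bigl\{\liminf_{t\to\infty}\|x_t\|/t>0\Bigr\}$$
has positive probability.

By Fatou's lemma, divergence makes $\mathbb E\|x_t\|^2$ grow at least quadratically in $t$. With zero control it grows at most linearly.

Put
$$M:=\begin{bmatrix}A_o^{-1}B_o&\cdots&A_o^{-\kappa}B_o\end{bmatrix},\qquad \mu_*:=\frac1{\sqrt{d_o}\,\sigma_1(M^+)}.$$
The parameters $r,\zeta$ are *admissible* if $r>0$ and $0<\zeta<\mu_*U$. Let $\mathcal I_t:=\{j\le d_o:|\hat x_t^{(j)}|\ge r\}$. The stability constraints of [1] are
$$\operatorname{sgn}(\hat x_t^{(j)})\,(M\bar u_{0:\kappa})^{(j)}\le-\zeta,\qquad j\in\mathcal I_t. \tag{8}$$
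Our $r$ is denoted $r+\varepsilon$ there. *The controller of* [1] minimizes (7) subject to (6) and (8).

The gains $\Theta$ do not appear in (8), because the saturated innovations have mean zero under the model. To avoid relying on this, let $\Theta_\kappa$ be the first $\kappa m$ rows of $\Theta$, and consider
$$\operatorname{sgn}(\hat x_t^{(j)})\,(M\bar u_{0:\kappa})^{(j)}+\|(M\Theta_\kappa)^{(j,:)}\|_1\le-\zeta,\qquad j\in\mathcal I_t. \tag{9}$$
When $\kappa=1$, the constraints (8) and (9) coincide.

**Lemma 1.** *For admissible $r,\zeta$, minimizing (7) subject to (6) and (9) is a convex QP that is feasible for every $\hat x_t$. On any plant, its controls satisfy*
$$\operatorname{sgn}(\hat x_t^{(j)})\,(Mu_{t:\kappa})^{(j)}\le-\zeta,\qquad j\in\mathcal I_t,\quad t=0,\kappa,2\kappa,\dots \tag{10}$$
*Moreover, with $\bar v:=\|M\|\sqrt{\kappa m}\,U$ and $\varrho:=d_or(\zeta+\bar v)$, conditions (2) and (10) imply*
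$$\langle\hat x_t^o,Mu_{t:\kappa}\rangle\le-\zeta\|\hat x_t^o\|+\varrho. \tag{11}$$

Even (10) can force the state in the wrong direction.

**Example 1.** Take two parallel integrators, $A=B=C=I_2$, with $\zeta=U/2$. Let the plant have $\tilde B=\tilde C=I_2$ and
$$\tilde A=I_2-\delta\begin{bmatrix}-1&10\\-0.2&2\end{bmatrix},\qquad 0<\delta<1.$$
Its eigenvalues are $1$ and $1-\delta$. The undamped coordinate $z=2x^{(1)}-10x^{(2)}$ measures position along the eigenvector $(1,0.1)^\top$. Far out along this vector, (10) forces both inputs into $[-U,-U/2]$. The drift of $z$ is then $2u^{(1)}-10u^{(2)}\ge3U$, which points outwards however small $\delta$ is. $\square$

## 5. Main results

Our first result concerns an integrator and an oscillator driven by one input:
$$A=\begin{bmatrix}1&0&0\\0&\sqrt3/2&-1/2\\0&1/2&\sqrt3/2\end{bmatrix},\quad B=\begin{bmatrix}1\\1\\\sqrt3\end{bmatrix},\quad C=\Sigma_w=I_3,\quad\Sigma_\varsigma=\Sigma_{x_0}=2I_3. \tag{12}$$
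This model satisfies (A1)–(A3), has simple eigenvalues, and has $\kappa=3$.

**Theorem 1.** *Design the controller of* [1] *for (12), with $Q_k=I_3$, $R_k=1$, any $N\ge3$, any $U\in\,]0,0.1]$ and any admissible $r,\zeta$. For every sufficiently small $\varepsilon>0$, the closed loop diverges on the plant*
$$\tilde A=A,\qquad\tilde B=B,\qquad\tilde C=\begin{bmatrix}1&0&0\\-2\varepsilon&1&0\\\varepsilon&0&1\end{bmatrix}.$$

The tightened constraints remove this failure.

**Theorem 2.** *Suppose that the eigenvalues of $A_o$ are simple, and fix $\mu\in\,]0,\mu_*[$. There are $\varepsilon_0,\gamma>0$, depending only on $\mu$, the model and the noise covariances, with the following property. For all $U,r>0$, every plant in $\mathcal N_{\varepsilon_0}$ and every causal policy satisfying (10) with $\zeta=\mu U$,*
$$\sup_t\mathbb E\|x_t\|^2\le\gamma\,(r^2+U^2+U^{-2}).$$
*In particular, this holds for the QP of Lemma 1, with any horizon $N\ge\kappa$ and any weights.*

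**Corollary 1.** *Suppose that the eigenvalues of $A_o$ are simple. Fix $\mu\in\,]0,\mu_*[$, the horizon, and weights with all $R_k\succ0$. The controller of* [1] *with $\zeta=\mu U$ has a positive margin for all sufficiently large $U$.*

For repeated eigenvalues, we also examine whether a different drift constraint could help. Call a measurable map $g:\mathbb R^d\to\mathbb U^\kappa$ a *drift feedback* if, for some $\zeta,\varrho>0$, the choice $u_{t:\kappa}=g(\hat x_t)$ satisfies (11) at every value of $\hat x_t$. Call $\xi\in\mathbb R^d$ *regular* for $g$ if the limit
$$g_\infty(\xi):=\lim_{s\to\infty,\ \xi'\to\xi}g(s\xi')$$
exists. Almost every $\xi$ is regular when $g$ is semialgebraic (Lemma 5). This includes piecewise affine maps, and unique solutions of quadratic or second order cone programs whose data depend semialgebraically on $\hat x_t$.

**Theorem 3.** *Suppose that $A_o$ has a repeated eigenvalue, and let $\varepsilon\in\,]0,1]$.*

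(i) *For every $U>0$ and all admissible $r,\zeta$, there is a plant $(\tilde A,B,C)\in\mathcal N_\varepsilon$ on which the closed loop diverges under every causal policy satisfying (10).*

(ii) *Let $g$ be a drift feedback. Suppose either that every $\xi$ with $\xi^o\ne0$ is regular, or that almost every $\xi$ is regular and $\operatorname{rank}C=d$. Then the closed loop under $u_{t:\kappa}=g(\hat x_t)$, $t=0,\kappa,\dots$, diverges on some plant in $\mathcal N_\varepsilon$.*

(iii) *There is $c>0$, depending only on the model and the noise covariances, such that if $U^2\le c\varepsilon$, then on some plant in $\mathcal N_\varepsilon$ every causal policy has*
$$\sup_t\mathbb E\|x_t\|^2\ge c\,\varepsilon^2U^{-6}.$$

Thus the QP of Lemma 1 has a positive margin *if and only if* the unit-circle eigenvalues of the model are simple. When $\kappa=1$, the same equivalence holds for the controller of [1]. The order $U^{-2}$ in Theorem 2 is optimal even for an exact model, as we show at the end of the Appendix.

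## 6. Numerical example

We evaluate the closed-form solution from Lemma 6 for the model (12), with $N=5$, $U=0.1$ and $\zeta=0.005$. This drift is admissible, since $\mu_*\approx0.061$. No simulation is involved.

Suppose that the true state is near $(X,0,0)^\top$, with $\varepsilon X$ large. Once the filter has settled,
$$\hat x_t\approx X(1,\,-1.80\varepsilon,\,0.087\varepsilon)^\top,\qquad\nu_t^{(2)}\approx-0.198\,\varepsilon X.$$
The cross-talk thus activates the two drift constraints of the oscillator. The resulting optimal offsets are
$$\bar u_{0:3}\approx(-0.100,\ 0.051,\ 0.044)^\top,$$
which would move the integrator towards the origin by $0.005$ every three steps.

The optimizer spends the unused authority, $0.049$ and $0.056$, on negative feedback from $\psi(\nu^{(2)})$. It expects this signal to have mean zero, but the signal stays close to $-1$. The applied controls are therefore close to $(-0.1,0.1,0.1)$, and the integrator moves *away* from the origin by $0.1$ every three steps. This motion sustains the bias.

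## 7. Epilogue

Constraints on the expected drift can give stability for an exact model and no margin at all. Constraints on the realized drift, imposed component-wise in real Jordan coordinates, give a margin at every control authority exactly when the unit-circle eigenvalues are simple.

Our divergence results are asymptotic. For a small model error, the state may take a long time to reach the region from which it escapes. Theorem 3 also does not rule out a positive margin for adaptive controllers that violate (10), although part (iii) bounds their performance.

## Appendix

Unnumbered constants $c>0$ may change from line to line. We put $\Xi_t:=(w_{t:\kappa},\varsigma_{t+1:\kappa})$, which is independent of $\mathfrak F_t$.

**Lemma 2.** *Suppose that some $\xi\in\mathbb R^d$ has the following property. For every $c_0>0$ there is $s\ge1$ such that, at every recalculation instant,*
$$\mathbb P(\mathcal E\mid\mathfrak F_t)\ge\tfrac12\quad\text{on the event}\quad\{\|x_t-s\xi\|\le c_0,\ \|\hat x_t\|\le c_0s\}. \tag{13}$$
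*Then the closed loop diverges.*

*Proof.* Fix $b>0$, and let $t$ be a recalculation instant with $\|x_t\|+\|\hat x_t\|\le b$. Suppose that $\|w_{t+\kappa-1}-s\xi\|\le1$ and that the other noise vectors in $\Xi_t$ have norm at most one. By (1), (2) and (4), the event in (13) then occurs at time $t+\kappa$, with a $c_0$ that depends on $b$ but not on $t$ or $s\ge1$.

Choose $s$ for this $c_0$. The noise has a positive density, so $\mathbb P(\mathcal E\mid\mathfrak F_t)\ge p_b>0$ at every such instant. Hence $\mathbb P(\mathcal E)>0$.

By Lévy's zero-one law, $\mathbb P(\mathcal E\mid\mathfrak F_t)\to0$ almost surely off $\mathcal E$. Off $\mathcal E$ there are therefore only finitely many such instants for each integer $b$. On $\mathcal E$ we have $\|x_t\|\to\infty$. $\square$

**Lemma 3.** *Let $E,S\in\mathbb R^{d\times n}$, $L\in\mathbb R^{n\times d}$ and an invertible $D\in\mathbb R^{n\times n}$ satisfy*
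$$LE=I_n,\qquad\tilde AE=ED,\qquad L\tilde A=DL,\qquad SD=\Phi S+K\tilde CED. \tag{14}$$
*Put $z_t:=Lx_t$ and $\chi_t:=(x_t-Ez_t,\ \hat x_t-Sz_t)$. Then*
$$z_{t+\kappa}=D^\kappa(z_t+v_t+\omega_t),\qquad v_t:=\sum_{k<\kappa}D^{-k-1}L\tilde Bu_{t+k},\quad\omega_t:=\sum_{k<\kappa}D^{-k-1}Lw_{t+k}, \tag{15}$$
$$\chi_{t+1}=F\chi_t+G\begin{bmatrix}u_t\\w_t\\\varsigma_{t+1}\end{bmatrix},\qquad F:=\begin{bmatrix}\tilde A(I-EL)&0\\K\tilde C\tilde A&\Phi\end{bmatrix}, \tag{16}$$
*where $G$ depends polynomially on the matrices involved. If $\tilde A(I-EL)$ is Schur stable, so is $F$.*

*Proof.* Iterating $z_{t+1}=Dz_t+L(\tilde Bu_t+w_t)$ gives (15). The projection $EL$ commutes with $\tilde A$, which gives the first block row of (16). For the second, the terms of $\hat x_{t+1}-Sz_{t+1}$ that involve neither control nor noise are
$$\Phi\hat x_t+K\tilde C\tilde Ax_t-SDz_t=\Phi(\hat x_t-Sz_t)+K\tilde C\tilde A(x_t-Ez_t).\qquad\square$$

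**Lemma 4.** *In Lemma 3, suppose that $D$ is orthogonal and $F$ is Schur stable. Put $O:=D^\kappa$. Let $\mathbb S=\{1\}$ if $n=1$ and $O=1$, and let $\mathbb S$ be the unit sphere of $\mathbb R^n$ otherwise. Suppose that a Lipschitz function $f:\mathbb S\to\mathbb R$ satisfies*
$$\frac1p\sum_{i<p}f(O^i\vartheta)\ge a>0,\qquad\vartheta\in\mathbb S, \tag{17}$$
*for some integer $p\ge1$. Suppose also that, for some constant $c$,*
$$\langle z_t,v_t\rangle\ge\|z_t\|\,f(z_t/\|z_t\|)-c(1+\|\chi_t\|) \tag{18}$$
*at each recalculation instant with $z_t\ne0$ and $z_t/\|z_t\|\in\mathbb S$. Then the closed loop diverges.*

*Proof.* We verify (13) for $\xi=E\vartheta$, with any $\vartheta\in\mathbb S$. In this proof, subscripts count recalculation instants from the one in (13), and constants do not depend on $s$ or on that instant. Initially $\|z_0-s\vartheta\|\le c$ and $\|\chi_0\|\le cs$.

Put $\vartheta_j:=z_j/\|z_j\|$, with $\vartheta_j=0$ if $z_j=0$. The variables $\langle\vartheta_j,\omega_j\rangle$ are conditionally centred Gaussian with bounded variance. For a large enough $c_1$, with conditional probability at least $1/2$,
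$$\sum_{j<J}\langle\vartheta_j,\omega_j\rangle\ge-c_1-\frac{aJ}4\quad\text{and}\quad\sum_{j<J}\|\Xi_j\|\le c_1J\qquad\text{for all }J\ge1.$$
The first bound follows from the maximal inequality for the exponential supermartingale, and the second from the strong law. On this event, (16) gives $\sum_{j<J}\|\chi_j\|\le c(s+J)$.

The Lipschitz function $\varphi:=p^{-1}\sum_{i<p}(p-1-i)\,f\circ O^i$ satisfies
$$\varphi-\varphi\circ O=f-\frac1p\sum_{i<p}f\circ O^i\le f-a.$$
Assume inductively that $\|z_j\|\ge s/2$ and $\vartheta_j\in\mathbb S$ for $j<J$. This holds for $J=1$ when $s$ is large. By (15), $\|\vartheta_{j+1}-O\vartheta_j\|\le4\|v_j+\omega_j\|/s$ for $j<J-1$. Telescoping gives
$$\sum_{j<J}f(\vartheta_j)\ge aJ-c-cJ/s.$$

We also have $\|z_{j+1}\|\ge\langle O\vartheta_j,z_{j+1}\rangle=\|z_j\|+\langle\vartheta_j,v_j+\omega_j\rangle$. Summing and using (18), we obtain for large $s$
$$\langle O\vartheta_{J-1},z_J\rangle\ge s-c+\Bigl(\frac{3a}4-\frac cs\Bigr)J\ge\frac{s+aJ}2.$$
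Hence $\|z_J\|\ge(s+aJ)/2$ and $\vartheta_J\in\mathbb S$, which closes the induction.

In the original time index, $\|Lx_t\|$ changes by at most $c(1+\|w_t\|)$ in one step, and this is $o(t)$ almost surely. So $\mathcal E$ occurs almost surely on the event above. $\square$

**Lemma 5.** *If $g$ is bounded and semialgebraic, then almost every $\xi$ is regular.*

*Proof.* We use three standard facts of semialgebraic geometry [16]. A semialgebraic map on an open set is continuous off a semialgebraic set of lower dimension. A nonempty semialgebraic set $Y$ has $\dim(\overline Y\setminus Y)<\dim Y$. A semialgebraic set of dimension at most $d$ has finite fibres over almost every point of $\mathbb R^d$.

Consider $(\xi,\tau)\mapsto g(\xi/\tau)$ on $\mathbb R^d\times\,]0,\infty[$, and let $Y_\xi$ be its set of limit values at $(\xi,0)$. By the first two facts, for almost every $\xi$ the map is continuous on an open half-ball about $(\xi,0)$. Then $Y_\xi$ is nonempty and connected, being a nested intersection of compact connected sets.

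The second fact, applied to the graph, shows that $\{(\xi,v):v\in Y_\xi\}$ has dimension at most $d$. Thus $Y_\xi$ is also finite for almost every $\xi$, and so is a single point. $\square$

**Lemma 6.** *Consider the controller in Theorem 1, and put $\mathbf e:=(1,0,0)^\top$. There are $\delta_0,X_*>0$ and numbers $u_0^\dagger,u_1^\dagger,u_2^\dagger$, with sum at least $0.69U$, having the following property. Suppose that at a recalculation instant*
$$\hat x_t^{(1)},\ -\hat x_t^{(2)},\ \hat x_t^{(3)}\ge r\qquad\text{and}\qquad\|\hat x_t-X\mathbf e\|\le\delta_0X\ \text{ for some }X\ge X_*. \tag{19}$$
*Then, on any plant,*
$$|u_{t+j}-u_j^\dagger|\le U\max_{i=1,2}\bigl(1+\psi(\nu_{t+i}^{(2)})\bigr),\qquad j=0,1,2. \tag{20}$$

*Proof.* *Step 1: the program.* Put $b_j:=A^{-j-1}B$. Then $b_j^{(1)}=1$, $\|b_j\|^2=5$, and
$$M=\begin{bmatrix}b_0&b_1&b_2\end{bmatrix}=\begin{bmatrix}1&1&1\\\sqrt3&2&\sqrt3\\1&0&-1\end{bmatrix}.$$
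Since $M(1,-\sqrt3,1)^\top=(2-\sqrt3)\mathbf e$, we have $\mu_*\le(2-\sqrt3)/\sqrt{15}$. Hence $\zeta<0.07U$.

The filter has $K=I_3/2$, so $\hat x_{t+1}=A\hat x_t+Bu_t+\nu_{t+1}$. Under the model, the innovations are standard normal and the filtering error has covariance $I_3$. Up to a constant, we may therefore replace $x_{t+k}$ in (3) by
$$A^{-k}\hat x_{t+k}=\hat x_t+\sum_{j<k}b_ju_{t+j}+\sum_{i=1}^kA^{-i}\nu_{t+i}.$$
For a standard normal scalar $\xi$, put $m_1:=\mathbb E[\xi\psi(\xi)]$ and $m_2:=\mathbb E[\psi(\xi)^2]$. Since $|\psi(\xi)|\le|\xi|/2$, we have $0<m_2\le m_1/2$. Expanding the squares and using $A^ib_j=b_{j-i}$ gives
$$J_1=2\sum_j(N-j)\langle\hat x_t,b_j\rangle\bar u_j+\bar u^\top\alpha\bar u,$$
$$J_2=2m_1\sum_{1\le i\le j}(N-j)\,\theta_{j,i}b_{j-i}+m_2\sum_{i\ge1}\sum_{j,l\ge i}\alpha_{jl}\,\theta_{j,i}\theta_{l,i}^\top.$$
All indices are at most $N-1$, and $\alpha_{jl}=(N-\max\{j,l\})\langle b_j,b_l\rangle+\mathbf 1_{\{j=l\}}$.

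*Step 2: a linear program.* Under (19), the feasible offsets form the polytope $\mathcal P\subset[-U,U]^N$ given by
$$\ell_1:=\bar u_0+\bar u_1+\bar u_2\le-\zeta,\qquad\ell_2:=\sqrt3(\bar u_0+\bar u_2)+2\bar u_1\ge\zeta,\qquad\bar u_0-\bar u_2\le-\zeta.$$
We minimize $\ell(\bar u):=\sum_j(N-j)\bar u_j$ over $\mathcal P$. A minimizer $u^*$ has $u_j^*=-U$ for $j\ge3$. The sum of the first three terms of $\ell$ equals each of
$$2\bar u_0+(2+\sqrt3)\ell_2-(5+2\sqrt3-N)\ell_1,\qquad 2\bar u_0+\frac{N-2}{\sqrt3}\ell_2-\Bigl(\frac{2(N-2)}{\sqrt3}-N+1\Bigr)\bar u_1.$$

For $N\le8$, the first expression shows that the unique minimizer has $u_0^*=-U$, $\ell_1=-\zeta$ and $\ell_2=\zeta$. That is,
$$u_1^*=(5+3\sqrt3)\zeta,\qquad u_2^*=U-(6+3\sqrt3)\zeta.$$
Both numbers lie in $]0,U[$ because $\zeta<0.07U$, so this point is feasible.

For $N\ge9$, the second expression shows that the unique minimizer has
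$$u_0^*=-U,\qquad u_1^*=U,\qquad u_2^*=U-(2U-\zeta)/\sqrt3.$$
Here $-0.155U<u_2^*<-0.11U$, so this point is feasible too.

*Step 3: the optimal offset is $u^*$.* We use an exact perturbation argument of the kind in [15]. Since the minimizer on the polytope is unique, $\ell(\bar u)-\ell(u^*)\ge c_1\|\bar u-u^*\|$ on $\mathcal P$ for some $c_1>0$. For small $\delta_0$, the linear term of $J_1$ thus exceeds its value at $u^*$ by at least $c_1X\|\bar u-u^*\|$.

After minimizing over $\Theta$, the rest of the objective is
$$\bar u^\top\alpha\bar u+\min\Bigl\{J_2(\Theta):\sum_i\|\theta_{j,i}\|_1\le U-|\bar u_j|\text{ for all }j\Bigr\}.$$
This does not depend on $\hat x_t$. It is Lipschitz on $\mathcal P$, because the radii of the balls are Lipschitz in $\bar u$ and $J_2$ is Lipschitz on bounded sets. For large $X_*$, the optimal offset is therefore exactly $u^*$.

*Step 4: the gains.* Put $\beta_j:=U-|u_j^*|$. Then $\beta_1+\beta_2\le U+\zeta<1.07U$, and all other $\beta_j$ vanish. So only the rows $j=1,2$ of $\Theta$ can be nonzero. For these rows $|\alpha_{jl}|\le6(N-j)$, and at every feasible $\Theta$,
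$$\left|\frac1{2m_1(N-j)}\frac{\partial J_2}{\partial\theta_{j,i}^{(k)}}-b_{j-i}^{(k)}\right|\le\frac{6m_2}{m_1}(\beta_1+\beta_2)\le3.21U<\frac13.$$
Here $j-i\in\{0,1\}$. The normalized derivative therefore exceeds $\sqrt3-1/3>4/3$ when $k=2$, and has modulus less than $4/3$ when $k\ne2$.

At the optimum, each row minimizes its inner product with the gradient over its $1$-norm ball. Hence its entries with $k\ne2$ vanish, and those with $k=2$ are nonpositive and sum to $-\beta_j$. By (5), this proves (20) with $u_j^\dagger:=u_j^*+\beta_j$.

Finally, $u^\dagger=(-U,U,U)$ for $N\le8$, and $u^\dagger=(-U,U,U+2u_2^*)$ for $N\ge9$. Both sums are at least $0.69U$. $\square$

**Proof of Lemma 1.** Slack variables make (6) and (9) linear. To see feasibility, take $\Theta=0$, $\bar u_{0:\kappa}=-\zeta M^+\operatorname{sgn}(\hat x_t^o)$, and the other offsets zero. This satisfies (9) because $MM^+=I$, and (6) because $\zeta<\mu_*U$.

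Since $|\psi|\le1$, (9) implies (10). Finally, $\|Mu_{t:\kappa}\|\le\bar v$, so for every $j\le d_o$,
$$\hat x_t^{(j)}(Mu_{t:\kappa})^{(j)}\le-\zeta|\hat x_t^{(j)}|+r(\zeta+\bar v). \tag{21}$$
Summing over $j$ gives (11). $\square$

**Proof of Theorem 1.** Fix $0<\varepsilon\le\min\{1,\delta_0/2\}$, with $\delta_0$ from Lemma 6. Put $\rho:=(0,-2,1)^\top$, so that $\tilde C=I+\varepsilon\rho\mathbf e^\top$, and
$$h:=(2I-A)^{-1}\rho=\frac1{5-2\sqrt3}\Bigl(0,\ \sqrt3-\frac92,\ 1-\frac{\sqrt3}2\Bigr)^\top.$$
We have
$$\|h\|<1.81,\qquad h^{(2)}<-1.8,\qquad h^{(3)}>0.08,\qquad(\rho-h)^{(2)}<-0.19.$$

Write $X_t:=x_t^{(1)}$, $p_t:=x_t-X_t\mathbf e$ and $\Delta_t:=\hat x_t-x_t-\varepsilon X_th$. Equations (1) and (4) give
$$\hat x_t=X_t(\mathbf e+\varepsilon h)+p_t+\Delta_t,\qquad\nu_t=\varepsilon X_t(\rho-h)+\varsigma_t-\Delta_t, \tag{22}$$
$$\Delta_{t+1}=\tfrac12\bigl(A\Delta_t-\varepsilon(u_t+w_t^{(1)})Ah+\varsigma_{t+1}-w_t\bigr). \tag{23}$$
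Put $\lambda:=\varepsilon/20$. By (22), if $X_t$ is sufficiently large and
$$\|p_t\|+\|\Delta_t\|+\|\varsigma_t\|\le\lambda X_t, \tag{24}$$
then (19) holds and $\nu_t^{(2)}\le-\lambda X_t$.

We verify (13) with $\xi=\mathbf e$, resetting the time there to zero. The constants below do not depend on $s$. Put $\tau:=\lambda U/35$. The vectors $A^{-k-1}w_k$ are independent and standard normal. By the strong law, for some $c_1$, with probability at least $1/2$,
$$\Bigl\|\sum_{k<t}A^{-k-1}w_k\Bigr\|\le c_1+\tau t\quad\text{and}\quad\|w_t\|+\|\varsigma_{t+1}\|\le c_1+\tau t\qquad\text{for all }t\ge0.$$
This event is independent of the past, and we work on it. By (23),
$$\|\Delta_t\|\le c_22^{-t}s+3\tau t+c.$$
Choose a positive multiple $t_0$ of $3$ with $c_22^{-t_0}\le\lambda/4$.

We claim that, for large $s$,
$$|u_k-u^\dagger_{k\bmod3}|\le\tau\qquad\text{for all }k\ge t_0.$$
Suppose that this holds for $t_0\le k<T$, where $T\ge t_0$ is a multiple of $3$. We have
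$$A^{-t}x_t=x_0+\sum_{k<t}b_ku_k+\sum_{k<t}A^{-k-1}w_k.$$
The last two components of $b_k$ form a vector of norm $2$ that changes sign when $k$ increases by $6$. The last two components of $\sum_{k<t}b_ku^\dagger_{k\bmod3}$ are therefore bounded. Its first component is at least $0.23Ut-c$. Thus, for $t\in\{T,T+1,T+2\}$ and with $c$ independent of $T$,
$$X_t\ge s+(0.23U-2\tau)t-c,\qquad\|p_t\|\le3\tau t+c.$$

For large $s$, uniformly in $T$, it follows that
$$X_t\ge\frac s2+\frac{Ut}5,\qquad\|p_t\|+\|\Delta_t\|+\|\varsigma_t\|\le\frac{\lambda s}4+7\tau t+c\le\lambda X_t.$$
So (24) holds at these three times. Lemma 6 applies at $T$, and $\nu_{T+1}^{(2)},\nu_{T+2}^{(2)}\le-\lambda s/2$. For large $s$, the right side of (20) is at most $\tau$, which closes the induction.

Hence $X_t\ge Ut/5$ for all $t\ge t_0$, and Lemma 2 completes the proof. $\square$

**Proof of Theorem 2.** Constants here depend only on $\mu$, the model and the covariances. Consider a plant in $\mathcal N_\varepsilon$ with $\varepsilon$ small, and let $E_0$ be the first $d_o$ columns of $I_d$.

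*Step 1: coordinates.* Simple eigenvalues and their spectral projections depend smoothly on the matrix, and a simple real eigenvalue stays real. Form $E$ from real and imaginary parts of the eigenvectors of $\tilde A$ that continue those of $A_o$. Let $L$ be the left inverse of $E$ that vanishes on the complementary spectral subspace. With suitable normalization, the first three identities in (14) hold with
$$E=E_0+O(\varepsilon),\qquad L=E_0^\top+O(\varepsilon),\qquad D=A_o+O(\varepsilon).$$
The matrix $D$ is block diagonal, and its blocks are scalars and multiples of rotations. Its norm therefore equals its spectral radius, so $\|D\|\le1$.

The last equation in (14) has a unique solution, since $D$ and $\Phi$ have disjoint spectra. For the model itself this solution is $E_0$. Hence $S=E_0+O(\varepsilon)$. Also $G$ is uniformly bounded, and $F=F_0+O(\varepsilon)$ for a fixed Schur stable $F_0$.

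*Step 2: a drift inequality.* Let $t$ be a recalculation instant. We have
$$\|\hat x_t^o-z_t\|\le c\varepsilon\|z_t\|+\|\chi_t\|,\qquad\|v_t-Mu_{t:\kappa}\|\le c\varepsilon U.$$
By (11),
$$\langle z_t,v_t\rangle\le-\zeta\|z_t\|+cU(\varepsilon\|z_t\|+\|\chi_t\|+r).$$
Choose $\varepsilon_0$ with $c\varepsilon_0\le\mu/2$. For $\varepsilon\le\varepsilon_0$, (15) then gives
$$\|z_{t+\kappa}\|^2\le\|z_t\|^2-\zeta\|z_t\|+2\langle z_t,\omega_t\rangle+c(U\|\chi_t\|+Ur+U^2+\|\Xi_t\|^2).$$

Let $P\succ0$ solve $P=(F_0^\kappa)^\top PF_0^\kappa+4I$. After decreasing $\varepsilon_0$, (16) and Young's inequality give
$$\|\chi_{t+\kappa}\|_P^2\le\|\chi_t\|_P^2-2\|\chi_t\|^2+c(U^2+\|\Xi_t\|^2).$$
Put $W_t:=\|z_t\|^2+\|\chi_t\|_P^2$. Add the last two inequalities, and bound $cU\|\chi_t\|+\zeta\|\chi_t\|_P$ by $2\|\chi_t\|^2$ plus a multiple of $U^2$. This yields
$$W_{t+\kappa}\le W_t-\zeta\sqrt{W_t}+2\langle z_t,\omega_t\rangle+c(Ur+U^2+\|\Xi_t\|^2). \tag{25}$$

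*Step 3: moments.* We use an exponential drift argument, as in [14]. For $\Lambda\ge1$, put $Z_t:=\sqrt{1+W_t/\Lambda^2}$. By concavity of the square root and (25),
$$Z_{t+\kappa}\le Z_t-\frac{\zeta\sqrt{W_t}}{2\Lambda^2Z_t}+\frac1\Lambda\Bigl\langle\frac{z_t}{\Lambda Z_t},\omega_t\Bigr\rangle+\frac{c(Ur+U^2+\|\Xi_t\|^2)}{\Lambda^2}.$$
The vector $z_t/(\Lambda Z_t)$ is $\mathfrak F_t$-measurable and has norm at most one. For $\Lambda$ above a fixed constant, the Cauchy–Schwarz inequality and the Gaussian moment generating functions give
$$\mathbb E[e^{Z_{t+\kappa}}\mid\mathfrak F_t]\le e^{Z_t}\exp\Bigl(-\frac{\zeta\sqrt{W_t}}{2\Lambda^2Z_t}+\frac{c_1(1+Ur+U^2)}{\Lambda^2}\Bigr).$$

Take $\Lambda=c_2(r+U+U^{-1})$ with $c_2$ large. The second term in the bracket is then at most $\tau:=\zeta/(8\Lambda)\le1$. If $W_t\ge\Lambda^2$, the first term is at most $-2\tau$. Otherwise $Z_t\le\sqrt2$. Therefore
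$$\mathbb Ee^{Z_{t+\kappa}}\le e^{-\tau}\,\mathbb Ee^{Z_t}+(e^\tau-e^{-\tau})e^{\sqrt2}.$$
By induction, $\mathbb Ee^{Z_t}\le\max\{\mathbb Ee^{Z_0},(1+e)e^{\sqrt2}\}$ at all recalculation instants. Since $(x_0,\hat x_0)$ is Gaussian with uniformly bounded covariance, $\mathbb Ee^{Z_0}\le c$.

Finally, $\|x_t\|^2\le cW_t\le c\Lambda^2e^{Z_t}$. This proves the bound at recalculation instants, and (1) extends it to the times in between. $\square$

**Proof of Corollary 1.** Replacing $\Theta$ by $0$ preserves (6) and (8), so an optimal gain has $J_2(\Theta)\le0$. Since $\alpha\succ0$ and $\Sigma_\psi\succ0$, this bounds $\|\Theta\|$ independently of $U$ and $\hat x_t$. Thus $\|M(u_{t:\kappa}-\bar u_{0:\kappa})\|\le c_1$ on every plant. For $U\ge2c_1/\mu$, the controls satisfy (10) with $\mu U/2$ in place of $\zeta$, and Theorem 2 applies. $\square$

**Proof of Theorem 3.** By (A2), two diagonal blocks of $A_o$ equal the same orthogonal matrix $D_0$, of size $n\in\{1,2\}$. Let $E_1,E_2\in\mathbb R^{d\times n}$ be the corresponding columns of $I_d$. For an orthogonal $D$, let $A_D$ be $A$ with both blocks replaced by $D$.

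Let $E$ and $L^\top$ be linear combinations of $E_1,E_2$ with $LE=I_n$. The projection $EL$ commutes with $A_D$. For $0<\delta<1$, define
$$\tilde A:=A_D-\delta A_D(I-EL). \tag{26}$$
Then
$$\tilde A^t=A_D^t\bigl(EL+(1-\delta)^t(I-EL)\bigr).$$
So $\tilde A$ is Lyapunov stable, $\tilde A(I-EL)$ is Schur stable, and the first three identities in (14) hold. All three parts use this construction.

*Part (i).* Fix $0<\lambda<\zeta/(2\bar v)$, and take
$$D=D_0,\qquad E=E_1+\lambda E_2,\qquad L=2E_1^\top-\lambda^{-1}E_2^\top.$$
For small $\delta$, the plant $(\tilde A,B,C)$ lies in $\mathcal N_\varepsilon$. Since $AE=ED$, the last equation in (14) holds with $S=E$.

Let $v_t'$ and $v_t''$ be the parts of $Mu_{t:\kappa}$ in the two blocks. Then $v_t=2v_t'-\lambda^{-1}v_t''$. We have $\|E_2^\top\hat x_t-\lambda z_t\|\le\|\chi_t\|$, so summing (21) over the second block gives
$$\langle z_t,v_t''\rangle\le-\zeta\|z_t\|+c(1+\|\chi_t\|).$$
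Consequently,
$$\langle z_t,v_t\rangle\ge(\zeta/\lambda-2\bar v)\|z_t\|-c(1+\|\chi_t\|).$$
Lemma 4 applies with $f$ equal to the positive constant $\zeta/\lambda-2\bar v$.

*Part (ii).* Take $E=E_1$. We choose $D$, $\tilde C$, $\tilde B$, $L$ and $\delta$ in that order.

If $n=1$, let $D=D_0$. If $n=2$, let $D$ be a rotation close to $D_0$ through an irrational multiple of $\pi$. Let $\mathsf m$ be the uniform probability measure on the set $\mathbb S$ of Lemma 4. For continuous $f$, the averages in (17) converge uniformly to $\int f\,d\mathsf m$ as $p\to\infty$. This is immediate for $n=1$, and is Weyl's equidistribution theorem for $n=2$.

The solution $S$ of $SD-\Phi S=K\tilde CE_1D$ is unique, is continuous in $(D,\tilde C)$, and equals $E_1$ at $(D_0,C)$. We can choose $\tilde C$ arbitrarily close to $C$ so that $S\vartheta$ is regular for $\mathsf m$-almost every $\vartheta$:

- Under the first hypothesis, take $\tilde C=C$. Then $(S\vartheta)^o\ne0$, since $S$ is close to $E_1$.
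- Under the second, $K$ has rank $d$. For each $\vartheta\in\mathbb S$, the linear map $\tilde C\mapsto S\vartheta$ is therefore onto $\mathbb R^d$. The regular points form a Borel set, being the zero set of an upper semicontinuous oscillation. By Fubini's theorem, almost every $\tilde C$ will do.

For $Y\in\mathbb R^{n\times m}$, define
$$\mathcal M(Y):=\begin{bmatrix}D^{-1}Y&\cdots&D^{-\kappa}Y\end{bmatrix},\qquad\ell(Y):=\int_{\mathbb S}\langle\vartheta,\mathcal M(Y)g_\infty(S\vartheta)\rangle\,d\mathsf m(\vartheta).$$
The functional $\ell$ is linear. By (11), $\langle\xi^o,Mg_\infty(\xi)\rangle\le-\zeta\|\xi^o\|$ at every regular $\xi$. Since $g$ is bounded, taking $(D,\tilde C)$ close enough to $(D_0,C)$ gives $\ell(E_1^\top B)\le-\zeta/2$.

Put $\tilde B:=B+\tau E_2E_1^\top B$. Then
$$\ell(E_2^\top\tilde B)=\ell(E_2^\top B)+\tau\,\ell(E_1^\top B),$$
which is nonzero for some arbitrarily small $\tau$. We can therefore choose $\lambda\in\mathbb R$ so that $L:=E_1^\top+\lambda E_2^\top$ has $\ell(L\tilde B)>0$. Finally, take $\delta$ in (26) small enough that $(\tilde A,\tilde B,\tilde C)\in\mathcal N_\varepsilon$.

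It remains to construct $f$. For integers $k\ge1$, let
$$f_k(\vartheta):=\inf_{s\ge k,\ \xi\in\mathbb R^d}\bigl\{\langle\vartheta,\mathcal M(L\tilde B)g(s\xi)\rangle+k\|\xi-S\vartheta\|\bigr\}.$$
Each $f_k$ is Lipschitz, and the sequence is uniformly bounded. Only points $\xi$ within $c/k$ of $S\vartheta$ matter in the infimum. So $f_k(\vartheta)\to\langle\vartheta,\mathcal M(L\tilde B)g_\infty(S\vartheta)\rangle$ whenever $S\vartheta$ is regular. By dominated convergence, $\int f_k\,d\mathsf m>0$ for some $k$, and this $f_k$ satisfies (17).

If $\|z_t\|\ge k$, take $s=\|z_t\|$ and $\xi=\hat x_t/\|z_t\|$ in the infimum. This gives
$$\langle z_t,v_t\rangle\ge\|z_t\|\,f_k(z_t/\|z_t\|)-k\|\chi_t\|.$$
If $\|z_t\|<k$, then (18) holds because $v_t$ and $f_k$ are bounded. Lemma 4 now gives divergence.

*Part (iii).* Take $D=D_0$, $E=E_1$ and $L=E_1^\top+\lambda E_2^\top$ with $\lambda\ge1$, and keep $B$ and $C$. Then $\|\tilde A-A\|\le3\|A\|\delta\lambda$. Constants below depend only on the model and the covariances.

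We may assume that $\sup_t\mathbb E\|x_t\|^2<\infty$. Since $z_{t+1}=Dz_t+LBu_t+Lw_t$ and $w_t$ is independent of $\mathfrak F_t$,
$$\mathbb E\|z_{t+1}\|^2\ge\mathbb E\|z_t\|^2-c\lambda U\,\mathbb E\|z_t\|+\lambda^2/c. \tag{27}$$
The left side is bounded in $t$, so $\limsup_t\mathbb E\|z_t\|\ge c_1\lambda/U$.

On the other hand, $E_2^\top\tilde A=(1-\delta)DE_2^\top$. Bounding the contributions of control and noise separately gives
$$\limsup_t\mathbb E\|E_2^\top x_t\|\le c_2(U/\delta+\delta^{-1/2}).$$
Set $\delta=c_3U^2$, with $c_3$ so large that the right side is at most $c_1/(2U)$. Since $E_1^\top x_t=z_t-\lambda E_2^\top x_t$,
$$\limsup_t\mathbb E\|x_t\|\ge\frac{c_1\lambda}{2U}.$$
Take $\lambda=\varepsilon/(3\|A\|c_3U^2)$. If $U^2\le\varepsilon/(3\|A\|c_3)$, then $\lambda\ge1$, $\delta<1$, and the plant lies in $\mathcal N_\varepsilon$. Jensen's inequality gives $\sup_t\mathbb E\|x_t\|^2\ge c\,\varepsilon^2U^{-6}$. $\square$

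When the plant equals the model, (27) holds with $z_t=x_t^o$ and $\lambda=1$, whatever the multiplicities. Every causal policy then has $\sup_t\mathbb E\|x_t\|^2\ge cU^{-2}$, so the order in Theorem 2 cannot be improved as $U\to0$.
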